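# The exact signal threshold for predictor ranking in high-dimensional regression, from sparse to dense models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with its leading constant, the smallest non-zero effect at which all relevant predictors of a linear model can be ranked ahead of all irrelevant ones. The result covers every standardized, well-conditioned Gaussian design. The number $s$ of relevant predictors may be as large as any fixed fraction below one of the sample size $n$. This includes the regime $s\gg n/\ln p$ left open by Jeng and Chen. As the model becomes denser, the hardest signals change from cancelling clusters to isolated effects. For large $p$, the threshold eventually ceases to depend on the correlations. No knowledge of the design covariance is needed when $s\ln(ep/s)=o(n)$, or when $s$, $n$ and $p$ are proportional. We show that in general some such knowledge is necessary.

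## 1. Introduction

Variable selection in high dimensions often starts from a ranking of the predictors. Consider $n$ observations from the model
$$y=x^\top\beta+\sigma\xi,$$
where $\beta\in\mathbb R^p$ has $s$ non-zero entries, of smallest magnitude $\beta_{\min}$. A ranking is *perfect* if the $s$ relevant predictors come first. Selecting them then gives false discovery proportion zero and full power. We ask how large $\beta_{\min}$ must be for this to be possible.

Jeng and Chen [4, Theorem 1] proved that ranking by the standardized de-sparsified Lasso is asymptotically perfect if
$$\beta_{\min}\ge C\sigma\Big\{\sqrt{\ln p/n}+(\sqrt s+s\wedge s_{\max})\ln p/n\Big\},\tag{1}$$
where $s_{\max}$ is the row sparsity of the precision matrix. They require $s\vee s_{\max}=o(n/\ln p)$ and an $\ell_1$ bound on inverses of covariance submatrices. They leave the case $s\gg n/\ln p$ for future research. When $s$, $n$ and $p$ are proportional, the Lasso path is known to admit false discoveries early [14].

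Much is known about the limits of this problem. Information-theoretic bounds appear in [8, 13, 18, 19]. Gao and Aragam [3] find the optimal sample size, up to a constant factor, for the worst covariance in a class. When $s\ln(p/s)\gg n$, however, a constant factor in $n$ leaves an unbounded factor in $\beta_{\min}$. Exact constants are known for orthogonal, nearly orthogonal and independent designs in sparse regimes [2, 7, 12], and for approximate recovery of binary coefficients under independent design [11]. For correlated designs the closest work is [5, 6], which finds the exponent of the minimax Hamming risk for sparse Gram matrices and randomly placed signals.

In this paper we find the exact threshold for each well-conditioned correlation matrix and arbitrarily placed signals, in sparse and dense models alike. In the range $s=o(n/\ln p)$ of [4], the result removes the last term of (1), the sparsity of the precision matrix and the $\ell_1$ condition, and it gives the best constant. Beyond that range, it shows how the threshold grows and how its dependence on the correlations changes. The procedure attaining the threshold is an exhaustive search and uses $s$. It is not a computational substitute for the de-sparsified Lasso.

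Several ideas in the proofs are borrowed. The decomposition into clusters of a correlation graph comes from [5, 6]. Lemma 1 combines Maurey's sampling argument [9] with the fingerprint idea of the container method [1]. Lemma 3 is a version of the pairwise bound in [18]. The converse uses the method of Verdú and Han [16], applied to support recovery in [13]. Entropies of coefficient distributions appear in the lower bounds of [10].

Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the appendix.

## 2. Theory and Method

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|u\|_0$ for the support size. The restriction $u_T$ is padded with zeros when needed. For disjoint sets $D$ and $T$, let $M_{D|T}=M_{DD}-M_{DT}M_{TT}^{-1}M_{TD}$. The projection onto the columns $X_T$ is $P_T$, and $R(T)=\|(I-P_T)y\|^2$. Throughout,
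$$m=n-s,\qquad \delta=s/n,\qquad \lambda=2s\ln(p/s)/m .$$

### 2.2. Regression model and assumptions

We observe $y=X\beta+\sigma\xi$, where $\xi\sim\mathcal N_n(0,I)$ is independent of $X$ and $\|\beta\|_0=s$. Fix $\kappa\ge1$ and $c_0>0$.

**A1)** The rows of $X$ are i.i.d. $\mathcal N_p(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$.

**A2)** $s\to\infty$, $s\le p/2$ and $s\le(1-c_0)n$.

For the upper bound, $\Sigma$ is an unknown member of a class $\mathcal S$ of matrices satisfying A1).

**A3)** At least one of the following holds.

- **A3a)** $e^\lambda-1=o(s\ln p/n)$.
- **A3b)** Some estimator $\hat\Sigma(X)$ satisfies $\max_{|T|\le s}\|(\hat\Sigma-\Sigma)_{TT}\|\to0$ in probability, uniformly over $\mathcal S$.

Assumption A3) puts no restriction on $\mathcal S$ in two important cases. If $s\ln(ep/s)=o(n)$, then A3b) holds with $\hat\Sigma=X^\top X/n$. If $s\asymp n\asymp p$, then A3a) holds. At every sparsity, A3b) holds when $\Sigma$ is known or can be estimated consistently in operator norm. The nodewise Lasso bounds of [15] give the latter when $s_{\max}=o(\sqrt{n/\ln p})$.

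### 2.3. The threshold for perfect ranking

A *pattern* is a non-zero vector whose non-zero entries have magnitude at least one. Define
$$\omega_{t,j}=\min\{u^\top\Sigma u:\ u\text{ is a pattern},\ u_j\ne0,\ \|u\|_0\le t\},$$
with order statistics $\omega_{t,(1)}\le\dots\le\omega_{t,(p)}$. We have $1/\kappa\le\omega_{t,j}\le1$, and minimizers satisfy $\|u\|_0\le\|u\|_1\le\|u\|^2\le\kappa$. Hence $\omega_{t,j}$ is constant for $t\ge\lfloor\kappa\rfloor$, and we call that value $\omega_j$. Let $v_{(r)}(T)$ be the $r$th largest diagonal entry of $(\Sigma_{TT})^{-1}$.

The first quantity governs errors that involve few predictors:
$$\tau=\max\Big\{\max_{r\le p}\frac{\sqrt{2\ln r}+\sqrt{2\ln(r\wedge s)}}{\sqrt{\omega_{(r)}}},\ \max_{r\le|T|\le s}\sqrt{8v_{(r)}(T)\ln r}\Big\}.$$
The second governs errors that involve many:
$$\psi=\max_{t\ge1}\ \max_{s\le r\le p}\ \frac{t\{(r/s)^{2s/(tm)}-1\}}{s\,\omega_{t,(r)}}.$$
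For $\mu>1$, let
$$h(\mu)=\min_{\theta>0}\Big\{\theta\mu+\ln\int_{|x|\ge1}e^{-\theta x^2}dx\Big\}.$$
This is the entropy of the centered Gaussian density truncated to $\{|x|\ge1\}$ whose second moment is $\mu$. Define $\vartheta(\delta)$ by
$$(1-\delta)\ln\vartheta(\delta)=-\delta\ln(2\pi\delta)-(1-\delta)\ln(1-\delta)+\sup_{\mu>1}\{2\delta h(\mu)-\ln\mu\}.$$
Since $\ln\{2(\sqrt\mu-1)\}\le h(\mu)\le\frac12\ln(2\pi e\mu)$, the function $\vartheta$ is continuous and positive on $[0,1)$, with $\vartheta(0)=1$. The threshold is
$$a_*(\Sigma)^2=\max\Big\{\frac{\tau^2}{n-s},\ \vartheta(\delta)\,\psi\Big\}.$$

**Theorem 1.** *Assume A1) and A2), and fix $\epsilon\in(0,1)$.*

*(i) Under A3), there is a ranking, depending only on $(X,y,s,\sigma,\epsilon,\kappa,\mathcal S)$, that is perfect with probability tending to one, uniformly over $\Sigma\in\mathcal S$ and over $\beta$ with $\|\beta\|_0=s$ and $\beta_{\min}\ge(1+\epsilon)\sigma a_*(\Sigma)$.*

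*(ii) For every sequence of matrices $\Sigma$ and every ranking, even one that uses $\Sigma$, $s$ and $\sigma$,*
$$\inf\big\{\Pr\nolimits_{\beta,\Sigma}(\text{the ranking is perfect}):\ \|\beta\|_0=s,\ \beta_{\min}\ge(1-\epsilon)\sigma a_*(\Sigma)\big\}\to0 .$$

The function $t\mapsto t(x^{1/t}-1)$ is non-increasing. So the maximum in $\psi$ is attained at some $t\le\kappa$, and
$$2\ln p\le\tau^2\le8\kappa\ln p,\qquad e^\lambda-1\le s\psi\le\kappa(e^\lambda-1).\tag{2}$$
The terms with $t\ge2$ are at most $2\kappa e^{\lambda/2}/s$, so $s\psi=e^\lambda-1$ for large $\lambda$. If $\ln(p/s)\asymp\ln p$, then $\tau^2/m=O(\lambda/s)$. This gives the following.

**Corollary 1.** *Assume A1) and A2), $s\gg n/\ln p$, and $p\ge s^{1+c}$ for a constant $c>0$. Then, whatever $\Sigma$ is,*
$$a_*^2\sim\frac{\vartheta(s/n)}{s}\Big(\frac ps\Big)^{2s/(n-s)}.$$

### 2.4. The need for covariance information

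The threshold in Corollary 1 does not involve $\Sigma$. Nevertheless, it cannot be attained in complete ignorance of $\Sigma$, so A3) cannot be deleted from Theorem 1.

**Theorem 2.** *In the setting of Corollary 1, let $\kappa>1$ and $\delta\lambda\to0$, so that $a_*^2\sim e^\lambda/s$. Put $a^2=(1-\epsilon)e^{1-1/\kappa}e^\lambda/s$. For every ranking that does not use $\Sigma$, the infimum of its probability of being perfect, over $\Sigma$ satisfying A1) and $\beta$ with $\|\beta\|_0=s$ and $\beta_{\min}\ge\sigma a$, tends to zero.*

### 2.5. Algorithm for the ranking

Let $\mathcal P$ be the set of pairs $(\beta,\Sigma)$ in Theorem 1(i). The appendix assigns to each pair a set $\mathcal T(\beta,\Sigma)$ of typical data. Its probability under that pair tends to one uniformly, and pairs with different supports have disjoint typical sets.

**Algorithm 1.**

1. Enumerate a countable dense subset of $\mathcal P$.
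2. Find the first pair whose typical set contains $(X,y)$.
3. Rank its support first. If there is no such pair, rank arbitrarily.

The two properties give Theorem 1(i) on the dense subset. The law of $(X,y)$ is continuous in total variation, and the support is locally constant on $\mathcal P$. The conclusion therefore extends to all of $\mathcal P$.

## 3. Examples

**Example 1: Stationary predictors.** Let $\Sigma_{ij}=(2\pi)^{-1}\int_{-\pi}^\pi f(x)\cos\{(i-j)x\}\,dx$ for a fixed even function $f$ with mean one and $1/\kappa\le f\le\kappa$. Let $\bar\omega_t$ be the infimum of $u^\top\Sigma u$ over patterns on $\mathbb Z$ with at most $t$ entries, and let $\bar\omega=\min_t\bar\omega_t$. Let $v=(2\pi)^{-1}\int1/f$, the reciprocal of the interpolation error variance.

We have $\omega_{t,j}\ge\bar\omega_t$ and $v_{(r)}(T)\le v$. Translating finitely supported near-minimizers, with $T$ an interval, nearly attains these bounds at all but boundedly many indices. Hence
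$$a_*^2\sim\max\Big\{\frac{(\sqrt{2\ln p}+\sqrt{2\ln s})^2}{m\bar\omega},\ \frac{8v\ln s}{m},\ \vartheta(\delta)\max_t\frac{t(e^{\lambda/t}-1)}{s\bar\omega_t}\Big\}.$$

**Example 2: A change in the hardest signal.** Let $\Sigma_{ij}=\varrho^{|i-j|}$ with $1/2<\varrho<1$. Conditioning on the predictors strictly between the two ends of a pattern shows that $\bar\omega_t=2(1-\varrho)$ for $t\ge2$. If $\ln s=o(\ln p)$ and $\lambda$ is bounded, then
$$sa_*^2\sim\max\Big\{e^\lambda-1,\ \frac{e^{\lambda/2}-1}{1-\varrho}\Big\}.$$
Cancelling pairs are hardest when $\lambda<2\ln\{\varrho/(1-\varrho)\}$. Above this value isolated effects are hardest, and the correlation has no first-order cost.

**Example 3: Proportional growth.** If $s\asymp n\asymp p$ in Example 1, then $a_*^2\sim8v\ln p/(n-s)$, because $v\ge1/\bar\omega$. This threshold is attained without any knowledge of $\Sigma$ beyond A1).

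## 4. Discussion

Theorem 1 is a statistical benchmark. We make no claim that it can be attained in polynomial time, and we do not address adaptation to $s$ or $\sigma$. The results concern the ranking theorem of [4], not its estimator of the false discovery proportion. Theorem 2 gives only a lower bound on the cost of an unknown covariance in dense models. The exact cost remains open.

## Appendix

We take $\sigma=1$ and write $S$ for the support of $\beta$, $L=\ln p$ and $\ell=\ln(p/s)$. A small constant $\gamma$ is chosen after $\epsilon$, and $\eta=\gamma^5$. The constants $c$, $C$ and those in $O(\cdot)$ do not depend on $\gamma$, whereas $K$ may. The symbol $\zeta$ denotes a quantity that tends to zero with $\gamma$. These symbols may change between occurrences. Statements are for large $n$ with $\gamma$ fixed, and we pass to subsequences freely.

We use standard Gaussian tools [17], including the Sudakov–Fernique inequality and the following facts.

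- For a projection $P$ of rank at most $d$, $\Pr(\|P\xi\|>\sqrt d+t)\le e^{-t^2/2}$.
- The singular values of an $N\times d$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$.
- By Bartlett's decomposition, its Gram determinant is a product of independent $\chi^2_N,\dots,\chi^2_{N-d+1}$ variables.

### Extra lemmas

The components of a vertex set are those of the induced subgraph. In a graph of maximal degree $\Delta$, given a set of roots, at most $2^{\Delta d}$ sets of size at most $d$ contain the roots and have a root in every component. Indeed, one can explore from the roots and record which neighbors of each visited vertex belong to the set. We call this the *exploration bound*.

**Lemma 1.** *Fix $C_1$, a small $\gamma$, and $\Delta$. There are $C_0=C_0(C_1)$ and $K$ with the following property. Let $1\le d\le p$. Let $M$ be a $p\times p$ matrix with $|M_{ij}|=|M_{ji}|$ and $\|M_{TT}\|\le C_1$ for $|T|\le Kd$. Let $\Gamma$ be a graph of maximal degree at most $\Delta$ that joins all $i\ne j$ with $|M_{ij}|\ge\eta$. Then there is a family $\mathcal E_d$ of sets of size at most $d$ such that*
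$$\ln|\mathcal E_d|\le C_0\gamma d\ln(ep/d)+Kd$$
*and the following holds. For every $D$ of size $d$ and every $x$ supported in $D$ with $\|x\|^2\le C_1d$, some $E\in\mathcal E_d$ is a union of components of $D$, and every other component $H$ satisfies*
$$|H|\le1/\gamma,\qquad\max_{j\in H}|(Mx-Mx_H)_j|\le\gamma.\tag{3}$$

We call the components outside $E$ *free*.

*Proof.* Round each $\gamma x_i$ independently and without bias to an adjacent integer $f_i$. Then $\mathrm E\|f\|_1=\gamma\|x\|_1\le C\gamma d$ and $\|f\|^2\le Cd$. For $j$ in a component $H$, put $Z_j=\sum_{i\in D\setminus H}M_{ji}f_i$.

Call $j$ exposed if $|(Mx-Mx_H)_j|>\gamma$. In that case $|\mathrm EZ_j|>\gamma^2$, and the centered summands of $Z_j$ are bounded by $\eta$. Let $\nu^2$ be the variance of $Z_j$. If $\nu\le\gamma^3/2$, Chebyshev's inequality gives $\Pr(|Z_j|<\eta)\le\gamma^2$. Otherwise the Berry–Esseen theorem gives $\Pr(|Z_j|<\eta)\le3\eta/\nu\le\gamma$.

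Let $Y$ consist of the exposed $j$ with $|Z_j|<\eta$ and one vertex from each component larger than $1/\gamma$. Then $\mathrm E|Y|\le2\gamma d$. So some outcome has $\|f\|_1+|Y|\le q:=\lfloor C_0\gamma d\rfloor\le d$. Put
$$W=Y\cup\operatorname{supp}f\cup\{j:|(Mf)_j|\ge\eta\}.$$
The last set has at most $Cd/\eta^2$ elements. Otherwise a subset of slightly larger size, together with $D$, would contradict the norm bound on $M$.

Let $E$ be the union of the components that meet $W$. Any other component $H$ has size at most $1/\gamma$. Since $f_H=0$, we have $Z_j=(Mf)_j$ on $H$, so $H$ has no exposed vertex. This proves (3).

The number of pairs $(f,Y)$ is at most $\binom{3p+q}{q}\le\exp\{q\ln(ep/d)+4d\}$. Given the pair, there are at most $2^{|W|}$ choices of $W\cap D$. The exploration bound finishes the count. ∎

**Lemma 2.** *If $r\ge K$, there are at least $r/K$ patterns with $u^\top\Sigma u\le\omega_{t,(r)}+\gamma$ whose supports are disjoint, have a common size $t'\le t\wedge\kappa$, and cover at most $p/2$ indices.*

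*Proof.* Join $i$ and $j$ when $|\Sigma_{ij}|\ge\gamma/(2\kappa^2)$. This graph has degree at most $K$. For each of the $r$ indices $j$ with smallest $\omega_{t,j}$, restrict a minimizing pattern to the component of its support that contains $j$. Since $\|u\|_1\le\kappa$, this raises $u^\top\Sigma u$ by at most $\gamma$. The new support is within graph distance $\kappa$ of $j$, so it meets at most $K$ others. Select disjoint supports greedily, keep the most frequent size, and discard any excess. ∎

For another support $S'$ of size $s$, write
$$J=S\cap S',\qquad A=S\setminus S',\qquad B=S'\setminus S,\qquad k=|A|=|B|.$$

**Lemma 3.** $\Pr_{\beta,\Sigma}\{R(S')\le R(S)\}\le2^{k/2}\{1+\|\beta_A\|^2/(4\kappa)\}^{-m/2}$.

*Proof.* With $w=(I-P_{S'})X\beta$,
$$R(S')-R(S)\ge\|w\|^2+2w^\top\xi-\|(P_{S'}-P_J)\xi\|^2.$$
Given $X$, the last two terms are independent. Hence $\mathrm E(e^{-\{R(S')-R(S)\}/4}\mid X)\le2^{k/2}e^{-\|w\|^2/8}$. Finally, $\|w\|^2$ is distributed as $\beta_A^\top\Sigma_{A|S'}\beta_A\,\chi^2_m$. ∎

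**Lemma 4** (change of measure [16]). *Let the parameter be random, with $S$ uniform on $N$ sets. Let $\iota$ be the log-likelihood ratio of the data, given any variable that determines $S$, relative to a fixed law. Then every estimator satisfies $\Pr(\hat S=S)\le\Pr(\iota>t)+e^t/N$.*

*Proof.* On $\{\iota\le t\}$, change to the fixed law. Under it the data are independent of $S$. ∎

**Lemma 5.** *Define*
$$\Phi(a,\mu)=\ln\tbinom ps+s\ln a+sh(\mu)+\tfrac12\ln\tfrac{n!}{m!}+\tfrac m2\ln(2\pi e)-\tfrac n2\ln(2\pi e\mu sa^2).$$
*If $p/s\to\infty$, then $\sup_{\mu>1}\Phi(a,\mu)=\frac m2\ln\{\vartheta(\delta)e^\lambda/(sa^2)\}+o(n)$.*

*Proof.* Substitute $\ln\binom ps=m\lambda/2+s+o(n)$ and $\ln(n!/m!)=s\ln n-m\ln(1-\delta)-s+o(n)$. ∎

### Proof of Theorem 1(i)

A statement about $(X,y)$ is *typical* for $(\beta,\Sigma)$ if its probability under this pair tends to one uniformly on $\mathcal P$. In such statements $\xi$ means $y-X\beta$. We let $\mathcal T(\beta,\Sigma)$ be the intersection of the finitely many typical statements below. The first is:

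**(T1)** The singular values of $X_S\Sigma_{SS}^{-1/2}$ lie in $\sqrt n\pm(\sqrt s+n^{1/4})$. Also $\|\xi\|^2\le2n$, $R(S)\le(1+\gamma)m$ and $\det(X_S^\top X_S)\le n\cdot n!/m!$. Under A3b), the estimation error there is $o(1)$.

The determinant bound follows from Markov's inequality and $\det\Sigma_{SS}\le1$.

Suppose that the data lie in $\mathcal T(\beta,\Sigma)\cap\mathcal T(\beta',\Sigma')$ with $S\ne S'$. By Section 2.5, it suffices to derive a contradiction. Primes mark objects built from the second pair.

Let $U=S\cup\{j:\|\Sigma_{S,j}\|^2\ge\eta/(4\kappa)\}$, so that $|U|\le Ks$. Conditioning on a subset of $S$ changes $\Sigma_{ij}$ by at most $\eta/4$ when $i,j\notin U$. We also note that if $|H|\le1/\gamma$, then
$$\max_{i,j\in H}|M_{ij}-\Sigma_{ij}|\le\eta/2\quad\Longrightarrow\quad u_H^\top\Sigma u_H\le(1+\gamma)u_H^\top Mu_H.\tag{4}$$

#### Step 1: nearby supports, $k\le s/L^2$

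Here $L^2\le s<n$. Put $G=X^\top X/m$, $D=A\cup B$, $d=2k$ and $d_1=s/L^{3/2}$. Then $d_1/d\to\infty$ and $d_1L=o(n)$. The matrix $mG_{T|S\setminus T}$ is Wishart with $n-|S\setminus T|$ degrees of freedom. A union bound therefore shows that the following is typical.

**(T2)** $\|G_{T|S\setminus T}-\Sigma_{T|S\setminus T}\|=o(1)$ uniformly over $|T|\le d_1$, and all entries of $X^\top X/n-\Sigma$ are uniformly $o(1)$.

In particular, $\Sigma-\Sigma'$ is entrywise $o(1)$, so $\max_j|\omega_j-\omega'_j|=o(1)$. Put $\tau_0=\tau\wedge\tau'$.

*A change of coordinates.* For $x\in\mathbb R^p$, let $v=v(x)$ solve $(Gv)_S=x_S$ and $v_{S^c}=x_{S^c}$. Define $Mx=(v_S,(Gv)_{S^c})$. Then $v^\top Gv=x^\top Mx$. If $x$ is supported in $T$, then $Xv$ lies in the range of $P_{S\cup T}-P_{S\setminus T}$.

Partition $\tilde G=G_{T|S\setminus T}$ according to $T\cap S$ and $T\setminus S$. Then
$$M_{TT}=\begin{pmatrix}\tilde G_{11}^{-1}&-\tilde G_{11}^{-1}\tilde G_{12}\\ \tilde G_{21}\tilde G_{11}^{-1}&\tilde G_{2|1}\end{pmatrix}.$$
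So $|M_{ij}|=|M_{ji}|$, and $\|M_{TT}\|\le6\kappa^2$ for $|T|\le d_1$. Let $\Gamma$ join $i$ and $j$ if $|M_{ij}|\ge\eta$, or if $i,j\in S$ and $|\Sigma_{ij}|\ge\eta/4$. Its degree is at most $K$, and Lemma 1 applies.

*Ranks.* Put
$$\phi(j)=\min\{v^\top Gv:\ |v_j|\ge1,\ |\operatorname{supp}v\setminus S|\le1/\gamma\}.$$
We claim that if $j$ has rank $r$ within $U$ in increasing order of $\phi$, then
$$8\ln r\le\{1+O(\sqrt\gamma)\}\tau_0^2\phi(j)+K.\tag{5}$$

Take the first $r_0=r\wedge\lfloor\gamma^2s/2\rfloor\ge r/K$ indices $i$ and their minimizers $v^i$. Apply (T2) to the set $D\cup\{i\}\cup(\operatorname{supp}v^i\setminus S)$. After adjusting coordinates in $J\setminus\{i\}$, we have $v^{i\top}\Sigma v^i\le\{1+o(1)\}\phi(j)$. The same can be arranged with $\Sigma'$ in place of $\Sigma$.

Let $Y$ consist of these $r_0$ indices and the parts of the supports outside $S$, so $|Y|\le\gamma s$. Form a set $T$ of size $s$ from $S\cup Y$ by deleting $|Y\setminus S|$ random elements of $S\setminus Y$. Each element is deleted with probability at most $2\gamma$. By Markov's inequality, for some $T$ at least half of the $v^i$ lose at most a fraction $4\gamma$ of their squared norm.

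Now $1/\{(\Sigma_{TT})^{-1}\}_{ii}$ is the minimum of $v^\top\Sigma v$ over $v$ supported in $T$ with $|v_i|\ge1$. Hence $v_{(\lceil r_0/2\rceil)}(T)\ge\{1-O(\sqrt\gamma)\}/\phi(j)$. The same argument applies to $\Sigma'$, which proves (5).

Let $\rho(j)$ be the smallest of the following increasing ranks, among those that are defined:

- the rank of $\omega_j$ in $\{1,\dots,p\}$;
- the rank of $\omega_j$ in $S$;
- the rank of $\phi(j)$ in $U$.

Then $\sum_j1/\rho(j)\le3(1+L)$. Write $\rho(H)=\min_{j\in H}\rho(j)$ and $\chi_T=\|(P_{S\cup T}-P_{S\setminus T})\xi\|$. Each index lies in at most $K$ connected sets of size at most $1/\gamma$. Union bounds conditional on $X$ show that the following is typical.

**(T3)** $\chi_H\le\sqrt{2\ln\rho(H)}+\gamma\sqrt L$ for all connected $H$ with $|H|\le1/\gamma$. Also $\chi_E^2\le C\gamma dL$ for all $E\in\mathcal E_d$ and $d\le2s/L^2$.

*A separating direction.* Let $u$ minimize $u^\top Gu$ over vectors supported in $S\cup S'$ with $u_j\operatorname{sign}(\beta_j-\beta'_j)\ge1$ for $j\in D$. The minimum $Q$ is of order $d$. With $g=Gu$, optimality gives $g_J=0$ and $u_jg_j\ge0$ on $D$.

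Both coefficient vectors have non-zero entries of magnitude at least $(1+\epsilon)\tau_0/\sqrt m$. So $\beta-\beta'$ divided by this number is feasible, and convexity gives
$$(1+\epsilon)\tau_0Q\le\sqrt m\,u^\top G(\beta-\beta')=(Xu)^\top(\xi'-\xi)/\sqrt m.\tag{6}$$

For $j\in D$, put $q_j=u_jg_j+\gamma(|u_j|+|g_j|)\ge0$, and write $q(H)=\sum_{j\in H}q_j$. Since $\|u_D\|^2+\|g_D\|^2=O(d)$, we have $q(D)\le\{1+O(\gamma)\}Q$.

The vector $x=(g_S,u_{S^c})$ is supported in $D$, and $v(x)=u$. Apply Lemma 1 to $x$. For a free component $H$, (3) shows that $v=v(x_H)$ satisfies
$$\min_{j\in H}|v_j|\ge1-\gamma,\qquad v^\top Gv=x_H^\top Mx_H\le q(H).\tag{7}$$
Set $\alpha(j)=\{2\ln\rho(H)/q(H)\}^{1/2}$ for $j$ in a free component $H$, and $\alpha(j)=0$ on $E$. The decomposition $u=v(x_E)+\sum_Hv(x_H)$, together with (T3) and (7), gives
$$|(Xu)^\top\xi|/\sqrt m\le\sum_{j\in D}\alpha(j)q_j+O(\sqrt\gamma)\,d\sqrt L.\tag{8}$$
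The same construction for the second pair bounds $(Xu)^\top\xi'$, with weights $\alpha'$ and the same $q_j$.

We claim that $\alpha(j)+\alpha'(j)\le\{1+O(\sqrt\gamma)\}\tau_0$ on $D$. If a free component meets $U$, then (5) and (7) give $\alpha\le\{1+O(\sqrt\gamma)\}\tau_0/2$ on it. The same holds for the second pair. By symmetry, it remains to consider $j$ in a free component $H$ disjoint from $U$.

In this case $H\subset B$, and the entries of $M_{HH}=G_{H|S}$ are within $\eta/2$ of those of $\Sigma_{HH}$. This has two consequences. First, (4) and (7) give $\omega_j\le(1+\gamma)q(H)$. Second, $H$ is connected in $\Gamma'$, so the $\Gamma'$-component $H'$ of $j$ has $q(H')\ge q(H)$.

Let $r=|\{i:\omega_i\le(1+\gamma)\omega_j\}|$. Then $\rho(j)\le r$ and $\rho'(j)\le r\wedge s$, and both $\omega_{(r)}$ and $\omega'_{(r)}$ are at most $\{1+O(\gamma)\}q(H)$. Therefore
$$\alpha(j)+\alpha'(j)\le\frac{\sqrt{2\ln r}+\sqrt{2\ln(r\wedge s)}}{\sqrt{q(H)}}\le\{1+O(\gamma)\}\tau_0.$$
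This proves the claim. By (2), (6) and (8), we get $1+\epsilon\le1+O(\sqrt\gamma)$, a contradiction.

#### Step 2: distant supports, $k>s/L^2$

By symmetry, assume $R(S')\le R(S)$. Call a family of supports, determined by $(\beta,\Sigma)$, *negligible* if the bounds of Lemma 3 sum to $o(1)$ over it. For each negligible family below, we add the typical statement that $R$ exceeds $R(S)$ throughout the family. Thus $S'$ belongs to none of them.

The number of supports with a given $k$, multiplied by $2^{k/2}$, is at most $\exp\{k\ell+3k\ln(es/k)\}$. For any $D_n\to\infty$, put $\Lambda_k=n\ln\{1+(kL/n)\wedge D_n\}$. The quantity $k\ln(es/k)$ is at most $n$ and at most $k(1+2\ln L)$. Hence, uniformly in $k$,
$$k\ln(es/k)=o(\Lambda_k),\qquad\text{and}\qquad\sum_ke^{-c\Lambda_k}\to0\ \text{ for each }c>0.\tag{9}$$
By (2), we always have $\|\beta_A\|^2\ge kL/n$. After passing to a subsequence, there are three cases.

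**Case I: $e^\lambda-1=o(sL/n)$.** Put $z=kL/(4\kappa n)$. By concavity, for some $D_n\to\infty$,
$$k\ell\le\tfrac m2\ln\{1+k(e^\lambda-1)/s\}\le\tfrac m2\ln(1+z/D_n).$$
Also $(1+z)/(1+z/D_n)\ge1+(z\wedge D_n)/4$. By (9), the family of all distant supports is negligible, a contradiction.

In the other two cases $e^\lambda-1\ge csL/n$, so A3b) holds. By (T1), the matrices $\Sigma$ and $\Sigma'$ then agree up to $o(1)$ in norm on all sets of size $s$. Hence $a_*(\Sigma')\sim a_*(\Sigma)$, and both $\beta_{\min}$ and $\beta'_{\min}$ are at least $a:=\sqrt{1+\epsilon}\,a_*(\Sigma)$.

Let $b$ be the population regression coefficient of $y$ on $X_{S'}$ under $(\beta,\Sigma)$. Under this pair, $y-Xb$ is an isotropic Gaussian vector independent of $X_{S'}$.

**Case II: $\lambda$ is bounded.** Now $sL=O(n)$, so $\delta\to0$. There are at most $p^{2k}$ supports with a given $k$. For a large constant $C$, those with $\|\beta_A\|^2>CkL/n$ form a negligible family. We may therefore restrict attention to supports with $\|\beta_A\|^2\le Cka^2$.

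Let $M=\Sigma_{J^c|J}$, and join $i$ and $j$ when $|M_{ij}|\ge\eta$. We have $M_{BB}b_B=(M\beta_A)_B$, so $\|b_B\|^2\le Cka^2$. Put
$$B_1=\{j\in B:|b_j|\le2\kappa\sqrt\gamma\,a\},\qquad U_1=U\cup\{j:|(M\beta_A)_j|>\gamma a\}.$$
Then $|U_1|\le Ks$. Let $u$ minimize $u^\top Mu$ over vectors supported in $B$ with $|u_j|\ge1$ on $B_1$. Optimality gives $u_j(Mu)_j\ge0$ for all $j$.

Apply Lemma 1 on $B$ to both $b_B/a$ and $u$. Call a component *good* if it is free for both vectors and misses $U_1$. For good $H$, the entries of $M_{HH}b_H$ are at most $2\gamma a$ in magnitude, so $H\subset B_1$.

Choose a root $j$ in each good $H$. Let $\omega_H=\omega_{|H|,j}$, let $r_H$ be its rank among the numbers $\omega_{|H|,i}$, and put $\ell_H=\max\{0,\ln(r_H/s)\}$. By (3), (4) and the non-negativity of $u_j(Mu)_j$,
$$Q_0:=\sum_{H\text{ good}}\omega_H\le u^\top Mu+O(\gamma)k.\tag{10}$$
The definition of $\psi$ gives $2\ell_H/m\le(|H|/s)\ln(1+\psi s\omega_H/|H|)$. Since $\sum_H|H|\le s$, Jensen's inequality yields
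$$\ell(S'):=\sum_{H\text{ good}}\ell_H\le\tfrac m2\ln(1+\psi Q_0).\tag{11}$$

All these objects depend only on $(\beta,\Sigma,S')$. For fixed $k$, we claim that
$$\sum_{S'}e^{-\ell(S')}\le e^{O(\gamma)kL}.\tag{12}$$
To see this, describe $S'$ by the following data.

- The sets $A$ and $B\cap U_1$. There are at most $(Ks/k)^{2k}=e^{o(kL)}$ choices.
- The two members of $\mathcal E_k$. There are $e^{O(\gamma)kL}$ choices.
- The roots of the good components, each marked with its component size. The weights $e^{-\ell_H}$ of all possible marked roots sum to at most $KsL$. So sets of at most $k$ marked roots have total product weight at most $(KsL/k)^k=e^{o(kL)}$.

The exploration bound contributes a further factor $K^k$. This proves (12).

Since $\omega_H\ge1/\kappa$, we have $\ell(S')\le\kappa Q_0L$. The bound in Lemma 3 is at most $e^{-ckL}$. By (12), the supports with $Q_0<c_1k$ are negligible, for a small constant $c_1$ that does not depend on $\gamma$. Thus $Q_0\ge c_1k$.

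Consider
$$F=\|(P_{S'}-P_J)(y-Xb)\|^2/R(S').$$
Under $(\beta,\Sigma)$, this is a ratio $\chi^2_k/\chi^2_m$ of independent variables. Chernoff's bound gives $\Pr\{(1-\gamma)F\ge z\}\le\gamma^{-k/2}(1+z)^{-m/2}$. With (12), this shows that (T4) below is typical. Statement (T5) is typical because $\binom sk\le(eL^2)^k$.

**(T4)** $\frac m2\ln\{1+(1-\gamma)F\}\le\ell(S')+C\gamma kL$ for all supports $S'$ under consideration.

**(T5)** $\|(P_S-P_T)\xi\|^2\le\gamma|S\setminus T|L$ for all $T\subset S$ with $|S\setminus T|>s/L^2$.

Now write
$$(P_{S'}-P_J)(y-Xb)=(I-P_J)X_B(\beta'-b)_B+(P_{S'}-P_J)\xi'.$$
On $B_1$, we have $|\beta'_j-b_j|\ge(1-2\kappa\sqrt\gamma)a$. Statements (T1) and (T5) for the second pair, together with (10), give $F\ge\{1-O(\sqrt\gamma)\}a^2Q_0$.

Put $z=a_*^2Q_0\ge ckL/n$, and recall that $\vartheta(\delta)\to1$. Then (T4) and (11) imply
$$\frac m2\ln\frac{1+(1+\epsilon/2)z}{1+(1+\epsilon/4)z}\le C\gamma kL.$$
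The left side increases with $z$, and $kL=O(n)$. So it is at least $c\epsilon kL$, a contradiction for small $\gamma$.

**Case III: $\lambda\to\infty$.** Now $s\ell/n\to\infty$. Put $a_0^2=(1+\epsilon/2)\vartheta(\delta)e^\lambda/s\le a^2$. We have $\|\beta_A\|^2\ge\max\{kL/n,\,cke^\lambda/s\}$. For $k\le(1-\gamma)s$, concavity gives
$$\frac m2\ln\Big(1+\frac{\|\beta_A\|^2}{4\kappa}\Big)\ge c\gamma\Lambda_k+\frac{1-\gamma/2}{1-\gamma}\cdot\frac{mk}{2s}\{\lambda-O(1)\}\ge c\gamma\Lambda_k+k\ell.$$
These supports are negligible by (9), so $|J|<\gamma s$. Among the remaining supports, Lemma 3 shows that two further kinds of family are negligible:

- the supports with $\|\beta_A\|^2>Ce^\lambda$, for a large constant $C$;
- any family of at most $\exp\{(1-\gamma)s\ell+Ks\}$ supports.

In particular, $\|\beta_A\|^2\le Csa_0^2$.

Apply Lemma 1 with $M=\Sigma$, the graph $\{|\Sigma_{ij}|\ge\eta\}$, and $D=S'$. Suppose that some $x$ with $\|x\|^2=s$ leaves fewer than $\{1-(2C_0+2)\gamma\}s$ free singletons. Then there are at most $\{1-(C_0+1)\gamma\}s$ free components. Counting $E$, one root per free component, and the explorations shows that such supports form a family of the second kind.

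Hence every such $x$ leaves $\{1-O(\gamma)\}s$ free singletons. By (3) and the Cauchy–Schwarz inequality,
$$\|(\Sigma_{S'S'}-I)x\|_1\le C\sqrt{\gamma s}\,\|x\|\quad\text{for all }x\in\mathbb R^{S'}.\tag{13}$$

For each $A$, the set $\{j:|(\Sigma\beta_A)_j|>\gamma a_0\}$ has at most $Ks$ elements. The supports with more than $\gamma s$ elements in this set also form a family of the second kind. Hence $\|(\Sigma\beta_A)_{S'}\|_1\le C\sqrt\gamma\,sa_0$. Since $\Sigma_{S'S'}(b-\beta_J)=(\Sigma\beta_A)_{S'}$, inequality (13) gives $\|b_B\|_1\le C\sqrt\gamma\,sa_0$.

Next, $(I-P_J)X_B\beta'_B=(I-P_J)(X_A\beta_A+\xi-\xi')$. So (T1) for both pairs gives $\|\beta'_B\|^2\le Csa_0^2$. Let
$$B_2=\{j\in B:\ |b_j|\le\gamma^{1/4}a_0,\ |\beta'_j|\le\gamma^{-1/8}a_0\},$$
and put $T=S'\setminus B_2$, $N=|B_2|$ and $w=\beta'_{B_2}$. Then $|T|\le C\gamma^{1/4}s$.

Write $w^\top\Sigma_{B_2|T}w=v^\top\Sigma v$, where $v$ is supported in $S'$, equals $w$ on $B_2$, and has $\|v\|\le\kappa\|w\|$. By (13) and the bound on the entries of $w$,
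$$v^\top\Sigma v\ge2w^\top\Sigma v-w^\top\Sigma w\ge(1-\zeta)\|w\|^2.\tag{14}$$
A chi-square tail bound over $e^{\zeta n}$ subsets shows that the following is typical.

**(T6)** $R(T)\ge(1-\zeta)n\,\beta_{S\setminus T}^\top\Sigma_{S\setminus T|T}\beta_{S\setminus T}$ for all $T\subset S$ with $|T|\le C\gamma^{1/4}s$.

Let $\mu\le C$ be the smallest element of $\{1+\gamma,1+2\gamma,\dots\}$ with $\|w\|^2\le\mu Na_0^2$. Put $Z=(I-P_T)X_{B_2}$ and $\tilde y=(I-P_T)y$. Statements (T1) and (T6) for the second pair, together with (14), imply:

1. $\det(Z^\top Z)=\det(X_{S'}^\top X_{S'})/\det(X_T^\top X_T)\le e^{\zeta n}n^{N-s}\,n!/m!$.
2. $\|\tilde y-Zb_{B_2}\|^2\ge(1-\zeta)n\mu sa_0^2$. Here we use $\|Zb_{B_2}\|\le C\gamma^{1/4}a_0\sqrt{ns}$.
3. $\tilde y=a_0Zx+y_0$, where $Z^\top y_0=0$, $\|y_0\|^2\le(1+\gamma)m$, and $x$ is within distance $C/a_0=o(\sqrt s)$ of the set $\{x\in\mathbb R^N:\min_j|x_j|\ge1,\ \|x\|^2\le\mu N\}$.

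For fixed $(S',T,\mu)$, properties 1–3 no longer refer to $\beta'$. We bound their joint probability under $(\beta,\Sigma)$.

First, the set of $x$ in property 3 has volume at most $e^{Nh(\mu)+o(n)}$. To see this, integrate $\prod_j\exp\{-\theta x_j^2-\theta_1(1-|x_j|)_+^2\}$, with $\theta$ the minimizer in $h(\mu)$, and let $\theta_1\to\infty$ slowly. The ball containing $y_0$ has volume at most $\{2\pi e(1+\gamma)\}^{m/2}$.

Second, given $X_{S'}$, the vector $\tilde y$ is isotropic Gaussian with mean $Zb_{B_2}$ in a space of dimension $m+N$. Whatever its variance, its density under property 2 is at most $e^{\zeta n}(2\pi e\mu sa_0^2)^{-(m+N)/2}$.

Multiplying density by volume bounds the probability by
$$e^{\zeta n}\,(2\pi e\mu sa_0^2)^{-(m+N)/2}\Big(\frac{n^{N-s}n!}{m!}\Big)^{1/2}a_0^N\,e^{Nh(\mu)}\,(2\pi e)^{m/2}.$$
The logarithm of this expression is
$$\Phi(a_0,\mu)-\ln\tbinom ps+|T|\{\tfrac12\ln(2\pi e\mu\delta)-h(\mu)\}+\zeta n.$$
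The third term is at most $\zeta n$, since $h(\mu)\ge\ln(\gamma/2)$. There are at most $K\binom pse^{\zeta n}$ triples $(S',T,\mu)$. By Lemma 5, the total probability is at most $\exp\{-\frac m2\ln(1+\epsilon/2)+\zeta n\}$, which tends to zero.

Our last typical statement is therefore that no triple satisfies properties 1–3. This is a contradiction, and the proof is complete. ∎

### Proof of Theorem 1(ii)

Put $a=(1-\epsilon)a_*$. The top $s$ predictors of a ranking form an estimator of $S$. So it suffices to find a prior under which every estimator of $S$ fails with probability tending to one.

**Case 1: $a_*^2=\tau^2/m$.** By (2), $e^\lambda-1=O(sL/n)$. This forces $L=o(n)$, since otherwise $\lambda\ge sL/n\to\infty$ along a subsequence.

Let $r$ attain the maximum in $\tau$, so $r\ge p^c$. Write $\tau\sqrt\omega=\sqrt{2\ln r}+\sqrt{2\ln(r\wedge s)}$, where $\omega$ is $\omega_{(r)}$ or $1/v_{(r)}(T)$ according to which term is larger. Put $l=\lceil(r\wedge s)/L\rceil$. We construct at least $r/K$ patterns with disjoint supports of common size $t'\le\kappa$, and a set $V$ of size $s-lt'$ disjoint from them. Each pattern will have conditional variance at most $\{1+O(\gamma)\}\omega$ given the predictors in $V$.

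For the first term, use Lemma 2 and any $V$ outside the patterns.

For the second term, consider the $r$ indices with the largest diagonal entries of $(\Sigma_{TT})^{-1}$. Each has a vector $u^j$ supported in $T$ with $u^j_j=1$, $u^{j\top}\Sigma u^j\le\omega$ and $\|u^j\|^2\le\kappa$. Keep each index with probability $\gamma^2/(2\kappa)$. By Markov's inequality, there is a set $W$ of at least $r/K$ indices with $\|u^j_{W\setminus\{j\}}\|\le\gamma$ for all $j\in W$. Take the coordinate vectors indexed by $W$ as the patterns, and choose $V\supset T\setminus W$ disjoint from $W$.

Scale the patterns up to a common conditional variance $\tilde\omega=\{1+O(\gamma)\}\omega$. Their conditional correlation matrix has norm at most $\kappa^2$. So we may retain $N\ge r/K$ of them, $u^1,\dots,u^N$, with pairwise conditional correlations at most $\gamma$ in magnitude.

Let $\beta_{V^c}$ be $a$ times the sum of a uniformly chosen set of $l$ of these patterns. Let $\beta_V$ be uniform on $[b_0,2b_0]^V$. As $b_0\to\infty$ with $n$ fixed, the least squares coefficient of $y$ on $X_V$ becomes independent of $(X,\xi,\beta_{V^c})$ in total variation. It therefore suffices to consider estimators based on $X$ and $(I-P_V)y$. Among these, maximum likelihood is optimal.

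Put $z_i=a(I-P_V)Xu^i$ and $\nu^2=a^2\tilde\omega m$. Since $L=o(n)$ and $n-|V|\sim m$, with probability tending to one we have $\|z_i-z_j\|^2=\{2+O(\gamma)\}\nu^2$ for all $i\ne j$. Replacing a chosen pattern $i$ by an unchosen pattern $j$ changes the log-likelihood by $\xi^\top(z_j-z_i)-\|z_j-z_i\|^2/2$. By the Sudakov–Fernique inequality and Gaussian concentration, the largest such change is at least
$$\{1-O(\gamma)\}\nu\big\{\sqrt{2\ln(N-l)}+\sqrt{2\ln l}-O_{\Pr}(1)\big\}-\{1+O(\gamma)\}\nu^2.$$
The two square roots sum to at least $\{1-o(1)\}\tau\sqrt\omega$, whereas $\nu=(1-\epsilon)\tau\sqrt{\tilde\omega}$. So maximum likelihood fails with probability tending to one.

**Case 2: $a_*^2=\vartheta(\delta)\psi$ and $\lambda$ is bounded.** By (2), $sL=O(n)$ and $\delta\to0$. Let $(t,r)$, with $t\le\kappa$, attain $\psi$. Put $z=(r/s)^{2s/(tm)}-1$, so that $csL/n\le z\le C$.

Choose $\lfloor s/t\rfloor$ of the patterns in Lemma 2 uniformly. Multiply them by $a$ and by independent random signs, and call their sum $\beta^1$. Complete the support to size $s$ with a fixed vector $\beta^0$, with entries $a$, outside all the patterns. The number $N$ of possible supports satisfies
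$$\ln N\ge\tfrac m2\ln(1+z)-K(s+L).$$

Given the chosen patterns, $\beta^{1\top}\Sigma\beta^1$ has mean at most $(1-\epsilon)^2\{1+O(\gamma)\}z$ and standard deviation $O(z/\sqrt s)$. It is therefore at most $(1-\epsilon)z$ with probability tending to one.

In Lemma 4, condition on $\beta$. Use the fixed law under which $X$ is unchanged and $y\mid X\sim\mathcal N_n(X\beta^0,\{1+(1-\epsilon)z\}I)$. On the event above, each row contributes to $\iota$ a term with mean at most $\frac12\ln\{1+(1-\epsilon)z\}$ and variance $O(z)$. Since $nz\gg s+L$, we get $\ln N-\iota\to\infty$ in probability.

**Case 3: $a_*^2=\vartheta(\delta)\psi$ and $\lambda\to\infty$.** Here $p/s\to\infty$ and $sa^2\sim(1-\epsilon)^2\vartheta(\delta)e^\lambda$. We may assume that $\delta$ converges. By Lemma 5, some fixed $\mu>1$ has $\Phi(a,\mu)\ge cn$.

Take $S$ uniform among the sets of size $s$, and set $\beta_S=ax$. Here $x$ has i.i.d. entries from the truncated Gaussian density defining $h(\mu)$, conditioned on $|\|x\|^2/s-\mu|\le s^{-1/4}$. The density of $\beta_S$ is at most $a^{-s}e^{-sh(\mu)+o(s)}$. Integrating over $\beta_S$ bounds the density of $y$ given $(X,S)$ by
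$$a^{-s}e^{-sh(\mu)+o(s)}(2\pi)^{-m/2}\det(X_S^\top X_S)^{-1/2}e^{-R(S)/2}.$$

We have $R(S)=m+o_{\Pr}(n)$. In the Frobenius norm, $\mathrm E\|\Sigma_{SS}-I\|_F^2\le\kappa s^2/p=o(s)$, and $\ln\det\Sigma_{SS}\ge-C\|\Sigma_{SS}-I\|_F^2$. Hence $\ln\det(X_S^\top X_S)=\ln(n!/m!)+o_{\Pr}(n)$. The signs of $x$ are independent, so $\beta^\top\Sigma\beta$ and $\|y\|^2/n$ both equal $\{1+o_{\Pr}(1)\}\mu sa^2$.

In Lemma 4, condition on $S$. Let the fixed law keep the distribution of $X$ and make $y\sim\mathcal N_n(0,\mu sa^2I)$ independent of $X$. Then $\ln\binom ps-\iota\ge\Phi(a,\mu)-o_{\Pr}(n)\to\infty$. This completes the proof. ∎

### Proof of Theorem 2

Put $\theta=1-1/\kappa$. Choose $S$ uniformly and let $\beta=a\mathbf 1_S$. Let $\Sigma$ have entries $-\theta/(s-1)$ at distinct $i,j\in S$ and agree with $I$ elsewhere. Its eigenvalues are $1-\theta$, $1+\theta/(s-1)$ and $1$, so A1) holds. Moreover,
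$$\beta^\top\Sigma\beta=(1-\theta)sa^2,\qquad\ln\det\Sigma=\ln(1-\theta)+\theta+o(1).$$

Apply Lemma 4 with the fixed law under which $X$ is standard Gaussian and $y\sim\mathcal N_n(0,\{1+(1-\theta)sa^2\}I)$ is independent of $X$. Each row contributes to $\iota$ a term with bounded variance and mean
$$\tfrac12\ln\{1+(1-\theta)sa^2\}-\tfrac12\ln\det\Sigma=\tfrac12\{\lambda+\ln(1-\epsilon)\}+o(1).$$
On the other hand, $\ln\binom ps\ge m\lambda/2=n\lambda/2-o(n)$, because $\delta\lambda\to0$. Hence $\ln\binom ps-\iota\to\infty$ in probability. ∎
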